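\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage[linesnumbered,ruled,noend,noline]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\PSpace}{\textnormal{\textsc{PSpace}}}
\newcommand{\ExpSpace}{\textnormal{\textsc{ExpSpace}}}

\begin{document}
\title{Succinct Notions of Opacity in Discrete Event Systems: Fooling Sets, Complexity, and Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Opacity requires that whatever an intruder observes of a secret behavior can also be explained by a non-secret behavior. It is known that K-step opacity can be transformed to current-state opacity in time polynomial in the size of the system and in $\log K$. We determine when such transformations exist. We consider all notions of opacity specified by a deterministic monitor whose transitions are computable in polynomial time from a parameter, such as a bound in binary, and whose events the system may hide.
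  The complexity of such a notion is determined by its \emph{breadth}, the size of a largest fooling set of its non-secret language. One notion can be transformed to another in polynomial time if and only if, after a polynomial-time change of the parameter, the breadth of the second bounds the breadth of the first up to a polynomial factor. In particular, a notion can be so transformed to current-state opacity if and only if its breadth is polynomial in the length of the parameter. No complexity-theoretic assumption is used.
  For Presburger conditions on saturating event counters, we obtain a decidable dichotomy: verification is either \PSpace-complete or \ExpSpace-complete.
\end{abstract}
\begin{IEEEkeywords}
  Opacity, Discrete event systems, Verification, Complexity, Transformations, Fooling sets
\end{IEEEkeywords}

\section{Introduction}
  \IEEEPARstart{S}{ystems} that are watched from outside may give away information they were meant to keep. Opacity rules this out: an intruder who has the model of the system and sees some of its events should find a non-secret explanation for each observation of a secret behavior. We study opacity of finite automata; see~\cite{Jacob,Yin} for surveys.

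  The secret may be a set of states~\cite{SH} or a language~\cite{Lin}. Current-state opacity (CSO) protects the present state, and K-step opacity (K-SO) also protects the states visited during the last $K$ observable steps. Wintenberg et al.~\cite{Wintenberg} showed that many notions arise in a uniform way, by composing the system with an automaton that specifies the notion.

  A transformation of a notion to CSO makes every algorithm for CSO available for that notion. Wu and Lafortune~\cite{WL} and Balun and Masopust~\cite{BMcomp} gave transformations among the classical notions. If a notion involves a bound $K$, its specifying automaton contains a counter and is exponentially larger than the encoding of $K$. Balun and Masopust~\cite{BM} avoided this blow-up for K-SO. They replaced the counter by a nondeterministic automaton of size polynomial in $\log K$ whose observer does the counting. Later work reduced strong K-step opacity to K-SO~\cite{BMstrong} and gave conditional lower bounds on the verification time~\cite{BMO}.

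  These results treat particular notions and do not tell when a polynomial transformation exists. The answer is sensitive to details. Suppose that a run is non-secret if it contains at most $K$ hidden faults. As we shall see, this notion can be transformed to CSO in time polynomial in the system and in $\log K$, and so can the notion with ``between $K$ and $2K$ faults.'' This is impossible for ``exactly $K$ faults,'' and also for ``at most $K$ faults of each of two types.'' Individual cases of this contrast are familiar. Universality of automata with nonnegative weights and a threshold is in \PSpace~\cite{ABK}, succinct exact counting makes universality \ExpSpace-hard~\cite{MS}, and exact timing constraints are a source of hardness in real-time logics~\cite{AFH}.

  In this paper, we answer the question for every notion specified by a succinct deterministic monitor whose events may be unobservable. The monitor can be a counter, a buffer, or any other deterministic device with polynomially many bits that is updated in polynomial time. The deciding quantity is the size of a largest fooling set of its non-secret language, which we call the \emph{breadth}. Glaister and Shallit~\cite{GS} used these sets to bound the size of nondeterministic automata from below. That bound can be very weak, but for opacity the same quantity gives an exact criterion.

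  We show that comparing breadths characterizes the existence of a polynomial-time transformation between any two such notions (Theorem~\ref{thm:main}). Consequently, a notion is transformable to CSO in polynomial time iff its breadth is polynomial, iff its shortest violations are at most exponentially long (Theorem~\ref{thm:cso}). The secret language, if nonempty, plays no role. This explains the result of~\cite{BM}, where the counter is needed only on the secret side. We then classify all notions given by a Presburger condition on saturating event counters (Theorem~\ref{thm:count}). All lower bounds are unconditional.

  The upper bound follows the idea of antichain algorithms~\cite{DDHR}. The main difficulty is the lower bound. A fooling set may consist of exponentially many exponentially long strings with no known structure, so a transformation cannot even write it down. We let the violating observation guess the set, and we store a linked list in the intruder's uncertainty in such a way that a wrong guess can block a computation but cannot corrupt it. The use of the residuals of an arbitrary language as storage has a precedent in Zetzsche et al.~\cite{ZKL}, who work with nonregular languages and nested Boolean operations.

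\section{Preliminaries}
  A \emph{discrete event system} (DES) is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,I)$ with a set $\Sigma_o\subseteq\Sigma$ of observable events. The projection $P\colon\Sigma^*\to\Sigma_o^*$ erases the other events, and the strings over $\Sigma_o$ are \emph{observations}. Given secret states $Q_S$ and non-secret states $Q_{NS}$, an observation $w$ has a \emph{secret explanation} if $\delta(I,P^{-1}(w))$ meets $Q_S$, and a \emph{non-secret explanation} if this set meets $Q_{NS}$. A \emph{violation} is an observation with a secret explanation and no non-secret one. The system is CSO if it has no violation. Deciding CSO is \PSpace-complete~\cite{CDM}, even with two observable events and no neutral states, that is, states outside $Q_S\cup Q_{NS}$~\cite{BM}.

  A \emph{transformation} is a computable map from instances of one problem to instances of another that preserves the answer. Turing machines are nondeterministic and have one tape, infinite to the right. A machine \emph{accepts $y$ in space $t$} if $|y|\le t$ and some accepting computation on $y$ stays within the first $t$ cells. We use the theorem of Immerman and Szelepcs\'enyi~\cite{Imm,Sze} in the following form: for a fixed machine, given $y$ and $t\ge|y|$, one can verify nondeterministically in space $O(t)$ that the machine does \emph{not} accept $y$ in space $t$.

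\section{Succinct Notions and their Verification}
  A \emph{monitor} $M=(X,\Delta,\cdot,x_0,X_S,X_{NS})$ is a complete deterministic finite automaton over $\Delta$ with two sets of states, $X_S$ and $X_{NS}$, each containing a reachable state. We write $xu$ for the state reached from $x$ under $u$. Events outside $\Delta$ leave the state unchanged. For a DES $G$ with $\Delta\subseteq\Sigma$, the composition $G\|M$ has initial states $I\times\{x_0\}$ and a transition from $(q,x)$ to $(q',x\sigma)$ under $\sigma$ whenever $q'\in\delta(q,\sigma)$.

  \begin{defn}
    Let $Q_S,Q_{NS}\subseteq Q$, not necessarily disjoint. The DES $G$ is \emph{$M$-opaque} if $G\|M$ is CSO w.r.t. the secret states $Q_S\times X_S$ and the non-secret states $Q_{NS}\times X_{NS}$.
  \end{defn}

  This is a form of language-based opacity~\cite{Lin}. We are interested in monitors that are too large to be listed.

  \begin{defn}\label{def:notion}
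    A \emph{succinct notion} is a family $\M=(M_\kappa)$ of monitors indexed by binary strings $\kappa$. The states of $M_\kappa$ are the bit strings of a length $m$ polynomial in $|\kappa|$. Given $\kappa$, the alphabet, the initial state, the successor of a given state under a given event, and membership in $X_S$ and $X_{NS}$ are computable in polynomial time.

    An \emph{instance} of $\M$ is a tuple $J=(\kappa,G,Q_S,Q_{NS})$. It is \emph{opaque} if $G$ is $M_\kappa$-opaque.
  \end{defn}

  The instance determines which events are observable, so it may hide the events of the monitor. We denote its size by $|J|$, and we identify $\M$ with the problem of deciding whether an instance is opaque.

  \begin{exmp}\label{ex:kso}
    The one-state monitor gives CSO. To express K-SO, we follow~\cite{BM} and add two copies $G^+$ and $G^-$ to $G$. A new observable event $@$ leads from each secret state to its copy in $G^+$, and from each non-secret state to its copy in $G^-$. The states of $G^+$ form the new set $Q_S$, and those of $G^-$ the new set $Q_{NS}$. We then insert an unobservable event $c$, by means of a new neutral state, after each observable transition of $G^+$. The monitor counts $c$ up to $K+1$, with $X_S=\{0,\ldots,K\}$ and $X_{NS}=X$. The violations are the strings $s@t$ with $|t|\le K$ such that, after $s$, the string $t$ can be observed from a secret state but from no non-secret state. Thus, the instance is opaque iff $G$ is K-SO.
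  \end{exmp}

  \begin{defn}
    A \emph{fooling set} of $M$ is a set of pairs $(u_i,v_i)$ of strings over $\Delta$ such that $x_0u_iv_j\in X_{NS}$ if and only if $i=j$. The \emph{breadth} of $M$ is the size of a largest fooling set. The breadth of a notion is the function $b$ that maps $\kappa$ to the breadth of $M_\kappa$.
  \end{defn}

  The states $x_0u_i$ of a fooling set are distinct, so $1\le b(\kappa)\le 2^m$. For $x\in X$ and $Y\subseteq X$, we put
  \[
    N_x=\{v\in\Delta^*\mid xv\in X_{NS}\},\qquad N_Y=\bigcup_{y\in Y}N_y,
  \]
  and we write $x\preceq Y$ if $N_x\subseteq N_Y$.

  \begin{lem}\label{lem:cover}
    Every set $E$ of reachable states of $M_\kappa$ has a subset $Y$ with $N_Y=N_E$ and $|Y|\le b(\kappa)$.
  \end{lem}
  \begin{proof}
    Take a minimal subset $Y$ with $N_Y=N_E$. For $y\in Y$, choose $u_y$ with $x_0u_y=y$ and, by minimality, a string $v_y\in N_y\setminus N_{Y\setminus\{y\}}$. The pairs $(u_y,v_y)$ form a fooling set.
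  \end{proof}

  The monitor of Example~\ref{ex:kso} has breadth one. The next example covers a whole range of values.

  \begin{exmp}\label{ex:window}
    Let $M$ count an event $c$, and let the non-secret counts be those in $[K,K+W)$, where $W\ge1$. The pairs $(c^{iW},c^{K-iW})$, for $0\le i\le K/W$, form a fooling set. Conversely, all counts $|u_i|$ of a fooling set lie in $[0,K+W)$. No three of them lie among $W$ consecutive integers, because $x<x'<x''<x+W$ implies $x'\preceq\{x,x''\}$. The breadth is therefore $\Theta(1+K/W)$.
  \end{exmp}

  For an observation $w$, let $E_q(w)$ be the set of all $x$ such that $G\|M$ can be in $(q,x)$ after $w$ is observed. These sets may be exponentially large, and Algorithm~\ref{alg} replaces them by small ones. A \emph{$j$-summary} is a family $Y=(Y_q)_{q\in Q}$ of sets of at most $j$ monitor states such that $y\sigma\preceq Y_{q'}$ for each unobservable transition $(q,\sigma,q')$ and each $y\in Y_q$. The algorithm guesses one secret run, and a summary for each prefix of its observation. It rejects if a verification fails.

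  \begin{algorithm}[t]
    \DontPrintSemicolon
    \caption{Search for a violation}\label{alg}
    \SetKwInOut{Input}{Input}
    \Input{An instance $J$ and a number $j\ge1$.}
    Guess $p\in I$ and set $x:=x_0$\;
    Guess $Y$ and verify that it is a $j$-summary\;
    Verify that $x_0\preceq Y_q$ for all $q\in I$\;
    \While{a nondeterministic choice says to continue}{
      Guess a transition $(p,\sigma,p')$; set $(p,x):=(p',x\sigma)$\;
      \If{$\sigma\in\Sigma_o$}{
        Guess $Y'$ and verify that it is a $j$-summary\;
        Verify that $y\sigma\preceq Y'_{q'}$ for all transitions $(q,\sigma,q')$ and all $y\in Y_q$\;
        Set $Y:=Y'$\;
      }
    }
    Accept iff $(p,x)\in Q_S\times X_S$ and $Y_q\cap X_{NS}=\emptyset$ for all $q\in Q_{NS}$\;
  \end{algorithm}

  \begin{lem}\label{lem:alg}
    If Algorithm~\ref{alg} accepts, then $J$ is not opaque. If $J$ is not opaque and $j\ge b(\kappa)$, then it has an accepting computation.
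  \end{lem}
  \begin{proof}
    Consider an accepting computation, and let $w$ be the observation of the guessed run. We claim that, for each prefix $w'$ of $w$, the corresponding summary $Y$ satisfies $z\preceq Y_q$ for all $q\in Q$ and $z\in E_q(w')$. The claim holds for the initial states of $G\|M$. Moreover, $z\preceq Y_q$ implies
    \[
      N_{z\sigma}\subseteq\bigcup_{y\in Y_q}N_{y\sigma},
    \]
    so the verified conditions carry the claim along every transition of a run. For the last summary and $q\in Q_{NS}$, we have $\eps\notin N_{Y_q}$, and hence $E_q(w)\cap X_{NS}=\emptyset$. The guessed run is secret, so $w$ is a violation.

    Conversely, let $w$ be a violation. The algorithm guesses a secret run with observation $w$. For each prefix $w'$, it guesses the subsets $Y_q\subseteq E_q(w')$ given by Lemma~\ref{lem:cover}. Each state tested against such a set $Y_q$ belongs to $E_q(w')$, so all verifications succeed. The final test succeeds because $w$ has no non-secret explanation.
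  \end{proof}

  For the results of the next section, it is essential that the space is linear in the breadth for both answers.

  \begin{thm}\label{thm:upper}
    For every succinct notion, there are a polynomial $\pi$ and Turing machines $T^+$ and $T^-$ that accept exactly the opaque and the non-opaque instances, respectively. Each accepted instance $J$ is accepted in space $\pi(|J|)\,b(\kappa)$.
  \end{thm}
  \begin{proof}
    Let $Y\subseteq X$ with $|Y|\le j$. To verify $x\not\preceq Y$, we guess a string of $N_x\setminus N_Y$ event by event, keeping $j+1$ states of the monitor. By the Immerman--Szelepcs\'enyi theorem, $x\preceq Y$ can also be verified in space $j\,|J|^{O(1)}$. Hence Algorithm~\ref{alg} runs in space $j\,|J|^{O(1)}$. The machine $T^-$ guesses $j$ and runs the algorithm.

    The inequality $b(\kappa)>j$ can be verified within a bound of the same form. We guess $u_1,\ldots,u_{j+1}$, keeping only the states $x_0u_i$, and then guess each $v_i$ and run it on copies of these states. The machine $T^+$ guesses $j$ and verifies, again by the Immerman--Szelepcs\'enyi theorem, that neither this procedure nor Algorithm~\ref{alg} accepts. Both machines are correct by Lemma~\ref{lem:alg}, and the guess $j=b(\kappa)$ gives the space bound.
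  \end{proof}

\section{Relations among Succinct Notions}
  We first show that every notion can simulate machines whose space is proportional to its breadth. The simulation passes through simple programs that operate on sets of monitor states. We then derive the characterization of transformations.

\subsection{Transforming Programs to Opacity}
  A \emph{program} over $M$ has Boolean variables, initially $0$, and \emph{registers} that hold subsets of $X$, initially empty. It consists of a finite set of \emph{commands}. A command has a guard, which is a conjunction of literals, an assignment of constants to some variables, and at most one of the following instructions, where $A\ne A'$ are registers and $\sigma\in\Delta$:
  \begin{center}
    \begin{tabular}{ll}
      $\op{new}(A)$ & sets $A:=\{x_0\}$,\\
      $\op{clear}(A)$ & sets $A:=\emptyset$,\\
      $\op{move}(A,\sigma)$ & sets $A:=\{x\sigma\mid x\in A\}$,\\
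      $\op{add}(A,A')$ & sets $A:=A\cup A'$,\\
      $\op{assert}(A)$ & requires $A\cap X_{NS}=\emptyset$.
    \end{tabular}
  \end{center}
  A distinguished command $\op{end}$ has only a guard. A sequence of commands is \emph{legal} if all guards and assertions hold when it is executed. It is \emph{accepting} if, in addition, $\op{end}$ occurs in it exactly once, as the last command.

  From a program, we construct a DES $G$ whose observable events are the commands and whose unobservable events are those of $\Delta$. It has states $q_0,q_s,q_e,q_a$, states $(\xi,0)$ and $(\xi,1)$ for each variable $\xi$, and states $A$ and $A_\sigma$ for each register $A$ and each $\sigma\in\Delta$. The states $q_0$ and $(\xi,0)$ are initial. The transitions are as follows.
  \begin{enumerate}
    \item The state $q_0$ loops under all commands except $\op{end}$, which leads to $q_s$. The state $q_s$ loops under $\Delta$, the state $q_a$ under all commands, and $q_e$ under all events.
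    \item A command $c\ne\op{end}$ leads from $(\xi,\beta)$ to $(\xi,\beta')$, where $\beta'$ is the value that $c$ assigns to $\xi$, or $\beta$ if it assigns none. Every command whose guard contradicts $\xi=\beta$ also leads from $(\xi,\beta)$ to $q_e$.
    \item The state $A$ loops under each command $c\ne\op{end}$ that contains none of $\op{new}(A)$, $\op{clear}(A)$, and $\op{move}(A,\cdot)$.
    \item If $c$ contains $\op{new}(A)$, we add $(q_0,c,A)$. If it contains $\op{move}(A,\sigma)$, we add $(A,c,A_\sigma)$ and $(A_\sigma,\sigma,A)$. If it contains $\op{add}(A,A')$, we add $(A',c,A)$. If it contains $\op{assert}(A)$, we add $(A,c,q_a)$.
  \end{enumerate}
  We put $Q_S=\{q_s\}$ and $Q_{NS}=Q\setminus\{q_s\}$. The construction takes polynomial time and uses only the alphabet of $M$.

  \begin{lem}\label{lem:prog}
    The violations of $G\|M$ are exactly the accepting sequences of the program.
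  \end{lem}
  \begin{proof}
    Since $X_S$ is reachable in $M$, the observations with a secret explanation are the strings $w\,\op{end}$, where $w$ does not contain $\op{end}$. Execute $w$ regardless of guards and assertions. By induction on $w$, the set $E_A(w)$ is the content of the register $A$, and $E_{q_a}(w)$ is the union of all sets asserted so far. Furthermore, $E_{(\xi,\beta)}(w)$ is $\{x_0\}$ if $\xi$ has value $\beta$, and is empty otherwise.

    After $w\,\op{end}$, the system $G$ can only be in $q_s$, $q_e$, or $q_a$. It can be in $q_e$ iff some guard has failed. In that case, the loops under $\Delta$ lead the monitor from $x_0$ to $X_{NS}$ and give a non-secret explanation. The state $q_a$ gives a non-secret explanation iff some assertion has failed. Thus, $w\,\op{end}$ is a violation iff it is legal.
  \end{proof}

\subsection{Transforming Turing Machines to Programs}
  A \emph{controller} is a Turing machine that works in polynomial space and may issue a register instruction in each step. A fixed controller and its input can be compiled into a program in polynomial time, as in~\cite{Bylander}. We use a variable for each pair of a cell and a symbol, and for each pair of a head position and a control state. There is a command for each pair of a head position and a transition. One further command, executable only once and only first, sets up the initial configuration, and $\op{end}$ is guarded by a variable that is set on acceptance.

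  A controller can keep a few states of $M$ in its own memory and follow their transitions. We use this ability to implement a stack in the registers. The stack holds data blocks of a fixed polynomial length. A \emph{record} is a block together with a pointer, which is a state of $M$ or $\op{nil}$. We encode records by bit strings $\beta_1\cdots\beta_\rho$ of a common length.

  The stack consists of $2\rho$ registers $A_{i,0}$ and $A_{i,1}$, for $1\le i\le\rho$, and of a pointer $\op{top}$ kept by the controller, initially $\op{nil}$. We also use a scratch register $U$ and a state $x$ kept by the controller. To \emph{walk} means to repeat the following any number of times: choose $\sigma\in\Delta$, issue $\op{move}(U,\sigma)$, and set $x:=x\sigma$. There are three operations.
  \begin{itemize}
    \item \emph{Push a block $\gamma$.} Issue $\op{new}(U)$, set $x:=x_0$, and walk. Now $U=\{x\}$. Let $\beta$ encode $(\gamma,\op{top})$. Issue $\op{add}(A_{i,\beta_i},U)$ for all $i$, and set $\op{top}:=x$. We say that $\beta$ is \emph{written at} $x$.
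    \item \emph{Pop,} if $\op{top}\ne\op{nil}$. Guess a record $(\gamma,x')$, with code $\beta$. Issue $\op{clear}(U)$ and then $\op{add}(U,A_{i,1-\beta_i})$ for all $i$. Set $x:=\op{top}$ and walk. Reject if $x\notin X_{NS}$. Otherwise, issue $\op{assert}(U)$, set $\op{top}:=x'$, and return $\gamma$.
    \item \emph{Reset.} Clear all $A_{i,0}$ and $A_{i,1}$, and set $\op{top}:=\op{nil}$.
  \end{itemize}
  The controller never checks that the states it writes at are distinct, or that they come from a fooling set. The next lemma shows that it does not have to.

  \begin{lem}\label{lem:stack}
    (a) In every legal execution, each completed pop returns the same block as an ordinary stack would, and between operations $\op{top}=\op{nil}$ iff that stack is empty.

    (b) A sequence of operations has a legal execution if it never pops an empty stack and, at all times, at most $b(\kappa)$ pushes have occurred since the start or the last reset.
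  \end{lem}
  \begin{proof}
    (a) Suppose that $\beta$ has been written at $z$ since the last reset, and that a pop with $\op{top}=z$ guesses $\beta'\ne\beta$. For some $i$, we have $z\in A_{i,\beta_i}=A_{i,1-\beta'_i}$, so $z\in U$ when the walk starts. The state $x$ then belongs to $U$ throughout the walk. Therefore, either $x\notin X_{NS}$ at its end, or the assertion fails. A legally completed pop thus returns a record equal to \emph{every} record written at $\op{top}$ since the last reset.

    It follows that all three operations preserve this invariant. If the ordinary stack holds $\gamma_1,\ldots,\gamma_h$, from bottom to top, then there are pointers $z_0=\op{nil},z_1,\ldots,z_h=\op{top}$ such that, for $1\le j\le h$, the record $(\gamma_j,z_{j-1})$ has been written at $z_j$ since the last reset. The invariant implies (a).

    (b) Fix a fooling set $(u_j,v_j)$ of size $b(\kappa)$, and put $z_j=x_0u_j$. The $j$th push after the start or a reset walks along $u_j$. The states $z_j$ are distinct, so each holds at most one record. A pop with $\op{top}=z_j$ guesses that record, whereupon $U\subseteq\{z_i\mid i\ne j\}$, and walks along $v_j$. Since $z_iv_j\in X_{NS}$ iff $i=j$, both final tests succeed.
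  \end{proof}

  Two such stacks provide a tape that can be reused indefinitely.

  \begin{thm}\label{thm:lower}
    Let $\M$ be a succinct notion. Given $\kappa$, a Turing machine $T$, a string $y$, and $k>|y|$ in unary, one can construct in polynomial time an instance $J$ of $\M$ with parameter $\kappa$ such that:
    \begin{enumerate}
      \item[(a)] if $J$ has a violation $w$, then $T$ has an accepting computation on $y$ with at most $|w|$ steps;
      \item[(b)] if $T$ accepts $y$ in space $k\,b(\kappa)$, then $J$ is not opaque.
    \end{enumerate}
  \end{thm}
  \begin{proof}
    We describe a controller with input $(\kappa,T,y,1^k)$ and two stacks. A block represents $k$ consecutive cells of $T$, with the control state attached to the scanned cell. The controller pushes any number of blank blocks onto the first stack, followed by a block holding the initial configuration. Let $h$ be the total number of these blocks.

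    The controller then works in rounds. In each round, it moves all blocks to the second stack, and so sees the tape from left to right. During this pass, it performs one step of $T$. A step changes at most two adjacent blocks, so a buffer of two blocks suffices. The controller rejects if no step is possible or if the head leaves the $h$ blocks. It then resets the first stack, moves all blocks back, and resets the second stack. It accepts when it encounters an accepting state of $T$.

    Let $J$ be the instance that Lemma~\ref{lem:prog} provides for the compiled program. By Lemma~\ref{lem:stack}(a), every accepting sequence describes an accepting computation of $T$, with at least one command per step. This proves (a). For (b), the controller chooses $h=b(\kappa)$ and follows the given computation. Each stack receives at most $h$ pushes before it is reset, so Lemma~\ref{lem:stack}(b) yields an accepting sequence.
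  \end{proof}

  \begin{rem}
    If $X_S=X\setminus X_{NS}$, the theorem also holds with $Q_S=Q_{NS}=Q$, so that the secret depends on the monitor alone and $G\|M$ has no neutral states. To see this, delete $q_s$ and add an initial state that loops under all events except $\op{end}$. It gives a non-secret explanation to every observation without $\op{end}$. Before accepting, let the controller walk to a singleton $U\subseteq X_S$ and assert it, which supplies a secret explanation in $q_a$. The violations are now the observations with an accepting prefix. For such monitors, the results below therefore hold for this restricted problem as well.
  \end{rem}

\subsection{Transforming One Notion to Another}
  Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to a polynomial factor. Together with a diagonal argument, as in the space hierarchy theorem, they give our main result.

  \begin{thm}\label{thm:main}
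    Let $\M$ and $\M'$ be succinct notions with breadths $b$ and $b'$. There is a polynomial-time transformation of $\M$ to $\M'$ if and only if there are a polynomial $p$ and a polynomial-time computable function $f$ such that
    \begin{equation}\label{eq:dom}
      b(\kappa)\le p(|\kappa|)\cdot b'(f(\kappa))\quad\text{for all }\kappa .
    \end{equation}
  \end{thm}
  \begin{proof}
    Suppose that \eqref{eq:dom} holds. Take $T^-$ and $\pi$ from Theorem~\ref{thm:upper} for $\M$. Given an instance $J$ with parameter $\kappa$, apply Theorem~\ref{thm:lower} for $\M'$ to $f(\kappa)$, $T^-$, $y=J$, and
    \[
      k=\pi(|J|)\,p(|\kappa|)+|J|+1 .
    \]
    Let $J'$ be the result. If $J'$ is not opaque, then $T^-$ accepts $J$, so $J$ is not opaque. If $J$ is not opaque, then $T^-$ accepts it in space $\pi(|J|)\,b(\kappa)\le k\,b'(f(\kappa))$, so $J'$ is not opaque.

    Conversely, let $F$ be a polynomial-time transformation. Denote by $J(\kappa,T)$ the instance of $\M$ that Theorem~\ref{thm:lower} constructs from $\kappa$, $T$, the string $y$ encoding $(\kappa,T)$, and $k=|y|+1$. Let $T_0$ be the machine that, on input $(\kappa,T)$, computes $F(J(\kappa,T))$ and runs on it the machine $T^+$ for $\M'$. Then $T_0$ accepts $(\kappa,T)$ iff $J(\kappa,T)$ is opaque. Define $f(\kappa)$ to be the parameter of $F(J(\kappa,T_0))$. Since $T_0$ is fixed, $f$ is computable in polynomial time.

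    Fix $\kappa$. If $J(\kappa,T_0)$ were not opaque, then $T_0$ would accept $(\kappa,T_0)$ by Theorem~\ref{thm:lower}(a), which would mean that $J(\kappa,T_0)$ is opaque. Hence $J(\kappa,T_0)$ is opaque, and $T_0$ accepts $(\kappa,T_0)$. By Theorem~\ref{thm:upper} and $b'\ge1$, it does so in space $p(|\kappa|)\,b'(f(\kappa))$, for a polynomial $p$ independent of $\kappa$. By Theorem~\ref{thm:lower}(b), it does not do so in space $k\,b(\kappa)$. This proves \eqref{eq:dom}.
  \end{proof}

\subsection{Transforming a Notion to CSO}
  Since CSO has breadth one, it can be transformed to every succinct notion, and so every such notion is \PSpace-hard. The opposite direction has several equivalent descriptions. Conditions (iv) and (v) below do not mention computation at all; (iv) says that the intruder needs only polynomially many bits of memory.

  \begin{thm}\label{thm:cso}
    For a succinct notion $\M$, the following are equivalent.
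    \begin{enumerate}
      \item[(i)] $\M$ can be transformed to CSO in polynomial time.
      \item[(ii)] $\M$ is in \PSpace.
      \item[(iii)] The breadth $b(\kappa)$ is bounded by a polynomial in $|\kappa|$.
      \item[(iv)] For each instance $J$, the observations with a non-secret explanation are recognized by a deterministic automaton with at most $2^{|J|^{O(1)}}$ states.
      \item[(v)] Each non-opaque instance $J$ has a violation of length at most $2^{|J|^{O(1)}}$.
    \end{enumerate}
  \end{thm}
  \begin{proof}
    Conditions (i) and (ii) are equivalent because CSO is \PSpace-complete. Conditions (i) and (iii) are equivalent by Theorem~\ref{thm:main} with $b'=1$.

    Assume (iii). Whether $ww'$ has a non-secret explanation depends only on $w'$ and on the languages $N_{E_q(w)}$, for $q\in Q$. By Lemma~\ref{lem:cover}, there are at most $(2^m+1)^{|Q|b(\kappa)}$ such families of languages, which gives (iv).

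    Assume (iv). The observations with a secret explanation are recognized by a nondeterministic automaton with $|Q|2^m$ states. Its product with the complement of the automaton of (iv) recognizes the violations, which gives (v).

    Assume (v). Let $T$ be a deterministic machine that, given $h$ in binary, makes at least $2^h$ steps in space $O(h)$ and then accepts. Apply Theorem~\ref{thm:lower} to $T$, the encoding $y$ of $h=b(\kappa)\le2^m$, and $k=|y|+O(1)$, with a sufficiently large constant. The instance has size polynomial in $|\kappa|$ and is not opaque, and all its violations have length at least $2^{b(\kappa)}$. This gives (iii).
  \end{proof}

  When these conditions hold, the target of the transformation can be taken to have two observable events and no neutral states, because CSO is \PSpace-hard for such systems.

  Example~\ref{ex:kso} now recovers the existence of the transformation of~\cite{BM}, and shows that its counter can be replaced by any succinct condition on the secret run. In Example~\ref{ex:window}, let $W=W(K)$ be computable in polynomial time. A polynomial transformation to CSO exists iff $W(K)\ge K/(\log K)^{O(1)}$. Thus, it exists for windows of width $K/\log K$, but not for windows of width $K/(\log K)^{\log\log K}$.

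\section{A Dichotomy for Counting Notions}
  Example~\ref{ex:window} shows that breadths between polynomial and exponential occur. They do not occur for conditions on event counts that are expressible in Presburger arithmetic, the first-order theory of addition and order.

  A \emph{counting notion} is given by an integer $c\ge1$ and two Presburger formulas $\varphi_S(x,K)$ and $\varphi_{NS}(x,K)$, where $x\in\N^d$ and $K\in\N^e$. The parameter $\kappa$ encodes $K$ in binary. The monitor counts the occurrences of $d$ events, and each counter saturates at
  \[
    B=c\,(1+K_1+\cdots+K_e).
  \]
  The formulas define the subsets $X_S$ and $X_{NS}$ of $\{0,\ldots,B\}^d$, which we require to be nonempty for all $K$. Taking the minimum in each coordinate, we put
  \[
    D_K=\{x\in\N^d\mid\varphi_{NS}(\min(x,B),K)\}.
  \]
  The relation $x\in D_K$ is Presburger definable. A fooling set amounts to vectors $x_i,y_i\in\N^d$ with $x_i+y_j\in D_K$ iff $i=j$. We write $b(K)$ for the breadth.

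  \begin{defn}
    A point $z\in D_K$ is \emph{$R$-isolated} if there is $\alpha\in\Z^d$ such that $z+t\alpha\in\N^d\setminus D_K$ for all integers $t$ with $0<|t|\le R$. The notion is \emph{punctual} if, for every $R\ge1$, some $D_K$ has an $R$-isolated point.
  \end{defn}

  The name is borrowed from~\cite{AFH}. Isolated points give fooling sets directly.

  \begin{lem}\label{lem:iso}
    If $D_K$ has an $R$-isolated point, then $b(K)>R$.
  \end{lem}
  \begin{proof}
    Write $\alpha=\alpha^+-\alpha^-$ with $\alpha^+,\alpha^-\in\N^d$ of disjoint supports. For $0\le i\le R$, put $x_i=i\alpha^++(R-i)\alpha^-$ and $y_i=z-x_i$. Since $z\pm R\alpha\in\N^d$, we have $y_i\in\N^d$. Finally, $x_i+y_j=z+(i-j)\alpha$ lies in $D_K$ iff $i=j$.
  \end{proof}

  The appendices supply the two remaining ingredients. Without isolated points, the breadth is polylogarithmic (Lemma~\ref{lem:pigeon}). If there are $R$-isolated points for all $R$, they already appear for parameters polynomial in $R$ (Lemma~\ref{lem:poly}).

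  \begin{thm}\label{thm:count}
    A punctual counting notion is \ExpSpace-complete. Every other counting notion is \PSpace-complete, and can be transformed to CSO in polynomial time. It is decidable whether a given counting notion is punctual.
  \end{thm}
  \begin{proof}
    If the notion is not punctual, Lemma~\ref{lem:pigeon} with a fixed $R$ bounds $b(K)$ by a polynomial in $\log B$, and hence in $|\kappa|$. Theorem~\ref{thm:cso} applies.

    Every succinct notion is in \ExpSpace\ by Theorem~\ref{thm:upper}, the bound $b(\kappa)\le2^m$, and Savitch's theorem. Suppose that the notion is punctual, and let $T$ be a machine working in space $2^{p(|y|)}$ for a polynomial $p$. Given $y$, put $R=2^{p(|y|)}$, and compute in polynomial time the binary encoding of the vector $K(R)$ of Lemma~\ref{lem:poly}. Then $b(K(R))>R$ by Lemma~\ref{lem:iso}, and Theorem~\ref{thm:lower} yields an instance that is opaque iff $T$ does not accept $y$. Since \ExpSpace\ is closed under complement, hardness follows. Decidability is part of Lemma~\ref{lem:poly}.
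  \end{proof}

  \begin{table}
    \centering
    \caption{Conditions on the event counts of non-secret runs.}\label{tab}
    \begin{tabular}{@{}ll@{}}\toprule
      \PSpace-complete & \ExpSpace-complete\\\midrule
      $x\le K$;\quad $x\ge K$;\quad $x\ne K$ & $x=K$\\
      $K\le x\le 2K$ & $K_1\le x\le K_1+K_2$\\
      $x_1\le K\ \vee\ x_2\le K$ & $x_1\le K\ \wedge\ x_2\le K$\\
      the balance condition \eqref{eq:bal} & $x_1\ge K\ \wedge\ x_2\ge K$\\
      \bottomrule
    \end{tabular}
  \end{table}

  Table~\ref{tab} illustrates the theorem, with $c=2$. In the right column, the $K$-isolated points are $z=K$ with $\alpha=1$ (taking $K_1=K$ and $K_2=0$), and $z=(K,K)$ with $\alpha=(1,-1)$. In the first and third rows of the left column, the complement of $D_K$ is convex, so no point is $1$-isolated. The second row is covered by Example~\ref{ex:window}.

  The last entry says that two counts, both capped at $K$, are within a factor of two of each other:
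  \begin{equation}\label{eq:bal}
    \min(x_1,K)\le2x_2\ \wedge\ \min(x_2,K)\le2x_1 .
  \end{equation}
  Its breadth is unbounded, since the vectors $(4^i,0)$ and $(0,4^i)$ with $4^i\le K$ form a fooling set. Nevertheless, no point $z$ is $3$-isolated. Otherwise, $|\alpha_i|\le z_i/3$ for $i=1,2$. Each conjunct fails on a convex set, so $z+\alpha$ and $z-\alpha$ fail different conjuncts. Failure of the first implies $z_2<z_1$, and failure of the second implies $z_1<z_2$, a contradiction.

\section{Conclusions}
  For notions of opacity given by succinct deterministic monitors whose events may be hidden, the size of a largest fooling set determines which polynomial-time transformations exist. It also determines whether verification is in \PSpace, and whether violations of at most exponential length always suffice. For Presburger conditions on saturating counters, the only obstacle to a polynomial transformation to CSO is the presence of points isolated along arbitrarily long arithmetic progressions, and this obstacle can be recognized algorithmically.

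  The upper bounds remain valid if some events of the monitor are required to be observable, but the lower bounds need not. If all of them are observable, each set $E_q(w)$ has at most one element, and every notion is in \PSpace. The case where only a prescribed part of the events must be observable remains open, as does the case of nondeterministic monitors.

\appendices

\section{Finding Isolated Points}
  Fix a counting notion. By quantifier elimination for Presburger arithmetic, we can compute a modulus $g\ge1$ and integer affine forms $\ell_1,\ldots,\ell_r$ in $(x,K)$ with the following property. For each $K$, whether $x\in\Z^d$ belongs to $\N^d$, and whether it belongs to $D_K$, depend only on $x$ modulo $g$ and on the signs of the values $\ell_k(x,K)$. We call these data the \emph{type} of $x$. Replacing each inequality $\ell\ge0$ by $2\ell+1>0$, we may assume that the forms never vanish. We write
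  \[
    \ell_k(x+\alpha,K)=\ell_k(x,K)+\lambda_k(\alpha),
  \]
  where $\lambda_k$ is linear. The next proof groups points by dyadic scales; for related polylogarithmic bounds on semilinear relations, see Basit et al.~\cite{BCSTT}.

  \begin{lem}\label{lem:pigeon}
    There is a constant $C$ such that, for all $K$ and $R\ge1$, if $b(K)>C\,(R\log_2(2B))^r$, then $D_K$ has an $R$-isolated point.
  \end{lem}
  \begin{proof}
    Let $(x_i,y_i)$ be a largest fooling set. Truncating all coordinates at $B$ does not change $\min(x_i+y_j,B)$, so we may assume that they are at most $B$. Put $z_i=x_i+y_i$. Then $1\le|\ell_k(z_i,K)|=O(B)$. We color the index $i$ by
    \begin{enumerate}
      \item the type of $z_i$ and the residue of $x_i$ modulo $g$;
      \item for each $k$, the power of two $s_k$ with $s_k\le|\ell_k(z_i,K)|<2s_k$;
      \item for each $k$, the residue of $\lfloor R\lambda_k(x_i)/s_k\rfloor$ modulo $3R$.
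    \end{enumerate}
    For a suitable $C$, there are at most $C(R\log_2(2B))^r$ colors. Hence two indices $i\ne j$ have the same color.

    Put $\alpha=x_i-x_j$, which is zero modulo $g$. For each $k$, the number $R\lambda_k(\alpha)/s_k$ differs from a multiple of $3R$ by less than one. According to whether this multiple is zero or not,
    \[
      R\,|\lambda_k(\alpha)|<s_k\qquad\text{or}\qquad|\lambda_k(\alpha)|>2s_k .
    \]
    Let $z\in\{z_i,z_j\}$ and $0<|t|\le R$. In the first case, $\ell_k(z+t\alpha,K)$ has the common sign of $\ell_k(z_i,K)$ and $\ell_k(z_j,K)$. In the second case, it has the sign of $t\lambda_k(\alpha)$. The type of $z+t\alpha$ therefore depends only on the sign of $t$.

    For $t>0$, it is the type of $z_j+\alpha=x_i+y_j$. For $t<0$, it is the type of $z_i-\alpha=x_j+y_i$. Both vectors lie in $\N^d\setminus D_K$, so $z_j$ is $R$-isolated.
  \end{proof}

\section{Deciding Punctuality}
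  We keep the notation of the previous appendix. By a theorem of Ginsburg and Spanier~\cite{GSp}, every Presburger-definable set of vectors of natural numbers is effectively a finite union of \emph{linear sets} $p_0+\N p_1+\cdots+\N p_h$, where the $p_i$ are vectors of natural numbers.

  \begin{lem}\label{lem:poly}
    Punctuality of a counting notion is decidable. For a punctual notion, there is a vector $K(R)$ of polynomials with coefficients in $\N$ such that $D_{K(R)}$ has an $R$-isolated point for every $R\ge1$.
  \end{lem}
  \begin{proof}
    For $\Theta\subseteq\{1,\ldots,r\}$, let $W_\Theta$ be the set of triples $(K,z,\alpha)$ such that $z\in D_K$, $z\pm\alpha\in\N^d\setminus D_K$, $\alpha$ is zero modulo $g$, and
    \[
      |\lambda_k(\alpha)|>|\ell_k(z,K)|\quad\text{for all }k\notin\Theta .
    \]
    This set is Presburger definable. We call a triple of $W_\Theta$ \emph{$R$-good} if $R|\lambda_k(\alpha)|\le|\ell_k(z,K)|$ for all $k\in\Theta$.

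    For an $R$-good triple and $1\le t\le R$, the vectors $z+t\alpha$ and $z-t\alpha$ have the types of $z+\alpha$ and $z-\alpha$, respectively, because the forms never vanish. Hence $z$ is $R$-isolated. Conversely, let $R\ge2$, and let $z$ be $gR^r$-isolated in the direction $\alpha$. One of the $r+1$ intervals $[gR^i,gR^{i+1})$, $0\le i\le r$, contains none of the $r$ ratios $|\ell_k(z,K)|/|\lambda_k(\alpha)|$, where division by zero gives $\infty$. For this $i$, the triple $(K,z,gR^i\alpha)$ is $R$-good, with $\Theta$ consisting of the indices whose ratio is at least $gR^{i+1}$. Thus, the notion is punctual iff $R$-good triples exist for all $R$.

    Map each triple of $W_\Theta$ to the vector $(K,s,a)$, where $s_k=|\ell_k(z,K)|$ and $a_k=|\lambda_k(\alpha)|$ for $k\in\Theta$. The image is effectively a finite union of linear sets. The condition $s\ge Ra$ becomes stronger as $R$ grows. Therefore, the notion is punctual iff, for some $\Theta$, one of these linear sets contains a vector with $s\ge Ra$ for every $R$.

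    We claim that $p_0+\N p_1+\cdots+\N p_h$ has this property iff there is a list that starts with $p_0$, continues with some of $p_1,\ldots,p_h$ without repetition, and satisfies the following condition:
    \begin{itemize}
      \item[($*$)] for each $k\in\Theta$, every listed vector with $a_k>0$ is followed, later in the list, by a vector with $s_k>0$.
    \end{itemize}
    Let $H$ be one plus the sum of all entries of $p_0,\ldots,p_h$.

    Suppose that $\sum_i n_ip_i$, with $n_0=1$, satisfies $s\ge Ha$. List $p_0$ and then the other vectors with $n_i>0$, in nondecreasing order of $n_i$. If a listed $p_i$ has $a_k>0$, then the sum has $s_k\ge Hn_i$. The vectors up to and including $p_i$ contribute at most $(H-1)n_i$ to this entry, so a later vector has $s_k>0$.

    Conversely, given a list satisfying ($*$), number its vectors from zero, multiply the $j$th by $(HR)^j$, and add them up. The sum belongs to the linear set. If its entry $a_k$ is positive, let $j$ be the last position with $a_k>0$. Then the sum has $a_k\le H(HR)^j$ and $s_k\ge(HR)^{j+1}$. Hence it satisfies $s\ge Ra$, which proves the claim.

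    There are finitely many lists to examine, so punctuality is decidable. The $K$-component of the last sum is the required vector $K(R)$.
  \end{proof}

\end{document}
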